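\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eopt}[1]{\varepsilon_{#1,\mathrm{opt}}}

\begin{document}

\title{Goal-Oriented Status Updating Beyond Stop-and-Wait over FCFS Networks with Markovian Two-Way Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver infers a target signal from packets of buffered samples. Its error is a possibly non-monotone function of the age and length of the latest packet. For Markovian forward and feedback delays, Ar\i, Shisher, Sun, and Uysal found the best stop-and-wait scheduler. We remove the stop-and-wait restriction for a first-come first-served (FCFS) network with time-stamped acknowledgments. We assume finite-mean delays, bounded errors or bounded delays, and a tail condition saying that very old packets are not useful. For every window of $W$ unacknowledged packets, with fixed or variable packet length, an index-based threshold policy is optimal, and the freshness of each packet depends only on its length and the network state. The known closed form is the fixed-length case with $W=1$. If the feedback delay is at most $F_{\max}$ and the error is eventually non-decreasing in age, an explicit finite window is optimal among all causal policies, and no smaller window suffices in general. For a large buffer or a non-decreasing error, this window is $1+\lceil F_{\max}/T_{\min}\rceil$, where $T_{\min}$ is the least transmission delay. For bounded delays, the optimal policy can be computed in time $I^{O(W)}$ on inputs of size $I$. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(W)$.
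\end{abstract}

\section{Introduction}

Digital twins and remote controllers run predictors on data that reach them through a network. The accuracy of such a predictor depends on the number of samples in its input and on their Age of Information (AoI) \cite{kaul}. The dependence on AoI need not be monotone, so a goal-oriented scheduler must decide which buffered samples to send as well as when to send them \cite{shisher24,shisher23}.

Ar\i, Shisher, Sun, and Uysal \cite{ari} studied this problem when a Markov chain drives both the forward delay and the delay of the acknowledgment (ACK). Their main theorem concerns a fixed packet length. It says that the scheduler should transmit when an index reaches the optimal average error, and that the buffer position should depend only on the last delay state. Their second theorem extends the waiting rule to variable lengths.

Both theorems optimize over \emph{stop-and-wait} policies, which send nothing until the previous packet is acknowledged. The forward link is then unused while each ACK travels. This can account for all of the error: in an example below with forward delay $T$ and feedback delay $F$, the best stop-and-wait error is $F/(T+F)$, while the unrestricted optimum is zero. Sending early has its own cost. A packet may queue for an unknown time, and this changes the age at which it is used.

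We solve the problem without the stop-and-wait restriction. The model of \cite{ari} does not need to say how several packets share the network. We take FCFS service and let each ACK report the delivery time. Under the two standing assumptions of Section~\ref{sec:model} (a boundedness condition and a tail condition on the error), our contributions are as follows.
\begin{itemize}
\item For every finite window $W$, and for fixed or variable packet length, an index-based threshold policy is optimal (Theorem~\ref{th:main}). The threshold is the optimal average error, and the buffer position does not depend on any age. Setting $W=1$ recovers the closed form of \cite[Theorem~1]{ari} and the waiting rule of \cite[Theorem~2]{ari}. In general the index involves a relative value function on network states, which has to be computed.
\item If the feedback delay is bounded and the error is eventually non-decreasing in age, this policy with an explicit window $W^*$ is optimal among \emph{all} causal policies (Theorem~\ref{th:window}). The formula for $W^*$ is sharp for every value of its parameters. For unbounded feedback delay, a bounded error, and a sufficient buffer, we bound the loss of each finite window.
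\item For bounded delays, two linear programs give the optimal policy in time $I^{O(W)}$. The problem is NP-hard when $W$ is unrestricted, and the exponent has the best possible order under the Exponential Time Hypothesis (ETH) (Theorem~\ref{th:complexity}).
\end{itemize}

\subsection{Related Work}

Optimal waiting under Markovian forward delay and immediate feedback was studied in \cite{sun}. The selection-from-buffer model and the index for non-monotone errors come from Shisher, Sun, and their coauthors \cite{shisher24,shisher23}, who drew on the Gittins index \cite{gittins}. Random two-way delay was treated under stop-and-wait in \cite{tsai,pan,ari}. Pan \emph{et al.} \cite{pan} note that sending before the ACK may be better and leave that case aside.

Several papers relax stop-and-wait for the average AoI. Wang \cite{wang} gives bounds and near-optimal schedulers for queues in both directions. Moltafet \emph{et al.} \cite{moltafet} optimize a system with geometric delays and at most two active requests, assuming that the controller sees the whole system state. Yang \emph{et al.} \cite{yang} study a related system with preemption. Banerjee and Ulukus \cite{banerjee} optimize within a threshold family under a fixed feedback delay. Liyanaarachchi and Ulukus \cite{liyan} consider i.i.d.\ delays, ACKs no slower than data, and a channel that corrupts queued packets. They show that at most one sample should be taken before the pending ACK arrives. This is the closest precedent for Theorem~\ref{th:window}, and it corresponds to $W^*=2$. None of these results covers non-monotone errors, buffer selection, and Markovian two-way delay. NP-hardness is known for age scheduling with many senders \cite{kuo}; our reduction uses one source and one link.

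Our proofs use several established ideas. We account for the error between consecutive deliveries, as in the second step of the proof in \cite{ari}. We summarize delayed observations by the last reported state and the actions taken since \cite{altman}. We also use the vanishing-discount and linear programming methods for average-cost problems \cite{ross,puterman}.

\section{System Model}\label{sec:model}

Time is slotted, and the transmitter stores the latest $B$ samples of a source. Packet $i$ is submitted in slot $S_i$, where $0=S_1\le S_2\le\cdots$. It has a length $l_i$ in a given nonempty set $\mathcal L\subseteq\{1,\ldots,B\}$ and a buffer position $b_i\in\{0,\ldots,B-l_i\}$. Its freshest sample was generated in slot $U_i=S_i-b_i$. A singleton $\mathcal L$ gives the fixed-length problem.

\subsection{Communication Network Model}

The delay states $C_0,C_1,\ldots$ form an irreducible Markov chain on $\{1,\ldots,N\}$ with transition probabilities $p_{cc'}$, and $C_0$ is known. Packet $i$ has integer transmission delays $T_i(l)\ge T_{\min}\ge1$, $l\in\mathcal L$, and an integer feedback delay $F_i\ge1$. Given the chain, the vectors $(T_i(\cdot),F_i)$ are independent, and the law of the $i$-th depends only on $C_i$. Write $Z_i=(C_i,T_i(\cdot),F_i)$.

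Packets are served in FCFS order. With $D_0=0$, the delivery and ACK times are
\begin{equation}\label{eq:fcfs}
D_i=\max\{S_i,D_{i-1}\}+T_i(l_i),\qquad A_i=D_i+F_i .
\end{equation}
The ACK of packet $i$ carries $(i,C_i,D_i)$ and can be used in the slot in which it arrives. It also confirms all earlier packets. An ACK is therefore discarded if the ACK of a later packet arrives before it or in the same slot.

At any moment, let $\kappa$ be the largest acknowledged index (initially $0$) and $m$ the largest submitted index. Packets $\kappa+1,\ldots,m$ are \emph{outstanding}. The system is \emph{idle} if $\kappa=m$.

\subsection{Inference Error Model}

For $D_i\le t<D_{i+1}$, the receiver uses packet $i$. Its AoI is $\Delta(t)=t-U_i$, its input length is $d(t)=l_i$, and its error is $\eps(\Delta(t),d(t))$ for a given function $\eps\ge0$. Before $D_1$, it uses a fixed initial packet. The following assumptions are in force throughout.

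\begin{assumption}\label{as:bounded}
The delays have finite means in every delay state. Either $\eps$ is bounded or the delays are bounded.
\end{assumption}

\begin{assumption}\label{as:tail}
There are an integer $K\ge1$ and a number $\bar\beta$ with two properties. Some stop-and-wait policy that waits at most $2K$ slots after each ACK has average error at most $\bar\beta$, and
\begin{equation}\label{eq:tail}
\frac1K\sum_{k=0}^{K-1}\eps(\delta+k,l)\ge\bar\beta\qquad\text{for all }\delta\ge K,\ l\in\mathcal L .
\end{equation}
\end{assumption}

Assumption~\ref{as:tail} holds whenever each $\eps(\cdot,l)$ tends to $\sup\eps$, finite or infinite. If all these functions eventually equal the supremum, take $\bar\beta=\sup\eps$. Otherwise, a suitable length and a long constant wait give an average below the supremum, and any large $K$ works.

Some condition of this kind is needed even under stop-and-wait. If $B=1$ and $\eps(\delta,1)=1/\delta$, silence attains the optimal value $0$, whereas the index rule with threshold $0$ never waits and has positive error.

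\subsection{Structure of the Scheduling Policy}

A causal policy chooses its submissions from its past actions, the ACKs it has kept, and an independent random seed. It may submit several packets in one slot. For $W\in\{1,2,\ldots,\infty\}$, let $\Pi_W$ be the set of causal policies that never have more than $W$ outstanding packets. The window is \emph{open} when fewer than $W$ packets are outstanding. Thus $\Pi_\infty$ contains all causal policies. In $\Pi_1$ no packet ever queues, and \eqref{eq:fcfs} becomes the model of \cite{ari}.

\section{Learning and Communications Co-design: Finite Window}

\subsection{Co-design Problem Formulation}

For a window $W$, we seek
\begin{equation}\label{eq:problem}
\eopt{W}=\inf_{\pi\in\Pi_W}\limsup_{n\to\infty}\frac1n\,\E_\pi\Bigg[\sum_{t=0}^{n-1}\eps\big(\Delta(t),d(t)\big)\Bigg].
\end{equation}
In this section $W$ is finite. While packets are outstanding, the scheduler sees neither the queue nor the AoI at the receiver. In slot $t$ it does know the \emph{network state}
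\begin{equation}
y=\big(C_\kappa;\,(l_j,e_j)_{j=\kappa+1}^{m}\big),\qquad e_j=t-\max\{S_j,D_\kappa\}.
\end{equation}
This state contains no buffer position and no AoI. An idle state is just a delay state $c$. Submitting a packet of length $l$ appends $(l,0)$ to $y$, and we denote the result by $y\oplus l$. We consider only states that have positive probability for some $C_0$ and some policy in $\Pi_W$. Let $\mathcal Z$ be the set of these states that have the form $y\oplus l$.

Define a law $\mathbb P_y$ as follows. Generate $Z_{\kappa+1},Z_{\kappa+2},\ldots$ from the chain started at $C_\kappa$. Feed each outstanding packet $j$ to an initially empty server at time $-e_j$. Then condition on the event that none of their ACKs arrives by time $0$.

\begin{lemma}\label{lem:state}
Under any causal policy, given the scheduler's information in slot $t$, the variables $(Z_j)_{j>\kappa}$ and $(D_j-t)_{\kappa<j\le m}$ have law $\mathbb P_y$. While nothing is submitted, the network states $y=y_0,y_1,\ldots$ in successive slots form a Markov chain with respect to that information.
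\end{lemma}

The lemma is proved in Appendix~\ref{app:state}.

\subsection{Optimal Solution to \eqref{eq:problem}}

Let $\sigma$ be the number of slots until $y_0,y_1,\ldots$ becomes idle. A \emph{waiting rule} is a stopping time $\tau\ge0$ of the ACK observations such that the window is open at $\tau$ and $\tau-\sigma$ is bounded above. For $z\in\mathcal Z$, let $Y$ be the time until the packet just submitted is delivered.

Below, $a=t-U_m$ and $d=l_m$ are the age and length of the last \emph{submitted} packet. In an idle state they equal $\Delta(t)$ and $d(t)$. For a number $\beta$ and a bounded function $v$ on $\mathcal Z$, put
\begin{align}
\Psi(a,d,z)&=\E_z\Bigg[\sum_{\delta=1}^{a+Y-1}\eps(\delta,d)-\beta Y\Bigg],\label{eq:psi}\\
M(a,d,y)&=\min_{l\in\mathcal L}\big\{\Psi(a,d,y\oplus l)+v(y\oplus l)\big\},\label{eq:M}\\
h(a,d,y)&=\inf_{\tau}\E_y\big[M(a+\tau,d,y_\tau)-\beta\tau\big].\label{eq:h}
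\end{align}
Here $M$ is defined when the window is open, and the infimum runs over waiting rules. Our optimality equation is
\begin{equation}\label{eq:bellman}
v(z)=\min_{0\le b\le B-l}\big\{h(b,l,z)-\Psi(b,l,z)\big\},\qquad z=y\oplus l\in\mathcal Z .
\end{equation}
When the window is open, define the index
\begin{equation}\label{eq:Gamma}
\Gamma(a,d,y)=\inf_{\tau\ge1}\frac{\E_y\big[M(a+\tau,d,y_\tau)\big]-M(a,d,y)}{\E_y[\tau]},
\end{equation}
again over waiting rules. For comparison, the index of \cite{ari} is
\begin{equation}\label{eq:gamma}
\gamma(\delta,d,l,c)=\inf_{\tau\in\{1,2,\ldots\}}\frac1\tau\sum_{k=0}^{\tau-1}\E\big[\eps(\delta+T_{i+1}(l)+k,d)\,\big|\,C_i=c\big].
\end{equation}

\begin{theorem}\label{th:main}
Let $W$ be finite and let Assumptions~\ref{as:bounded} and~\ref{as:tail} hold. Then \eqref{eq:bellman} has a solution $(\beta,v)$ with $v$ bounded. For every such solution, $\beta=\eopt{W}$, and the following policy is optimal in $\Pi_W$.
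\begin{enumerate}
\item[(i)] In each slot, and again after each submission, submit a packet if and only if the window is open and
\begin{equation}\label{eq:rule}
\Gamma(a,d,y)\ge\beta .
\end{equation}
\item[(ii)] Give the packet a length $l$ attaining the minimum in \eqref{eq:M} and a buffer position $b$ attaining the minimum in \eqref{eq:bellman}. In particular, $b$ depends only on $(l,y)$.
\end{enumerate}
If the system becomes idle with AoI $\delta$, input length $d$, and delay state $c$, and the next packet has length $l$, then this policy waits exactly
\begin{equation}\label{eq:idle}
\min\{k\ge0:\gamma(\delta+k,d,l,c)\ge\beta\}
\end{equation}
slots. This number is less than $2K$.
\end{theorem}

\begin{proof}[Proof Sketch]
There are four steps.

\textbf{Step 1:} We charge each packet with the error incurred while the receiver uses it. This gives a decision process on $\mathcal Z$ in which the buffer position affects the cost but not the network state.

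\textbf{Step 2:} We temporarily cap idle waits at $2K$. A run of $W-1$ packets with short delays brings the network state into a fixed finite set, whatever the policy does. This yields a bounded solution of the capped equation.

\textbf{Step 3:} We convert the per-packet inequalities into time averages.

\textbf{Step 4:} Condition \eqref{eq:tail} shows that the cap costs nothing, and \eqref{eq:rule} is the first optimal stopping time in \eqref{eq:h}.

Appendix~\ref{app:main} gives the full proof.
\end{proof}

To recover \cite[Theorem~1]{ari}, take $W=1$ and $\mathcal L=\{l\}$. The window is then open only in idle states, where $v$ cancels from \eqref{eq:Gamma} and $\Gamma=\gamma$. Identifying $c\oplus l$ with $c$, equation \eqref{eq:bellman} becomes
\begin{equation}\label{eq:recover}
v(c)=\min_b\E\Bigg[\sum_{k=0}^{X-1}\big(\eps(b+T_{i+1}(l)+k,l)-\beta\big)\,\Bigg|\,C_i=c\Bigg]+\sum_{c'}p_{cc'}v(c').
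\end{equation}
Here $X$ is the sum of $F_{i+1}$, the wait \eqref{eq:idle}, and $T_{i+2}(l)$. The last term of \eqref{eq:recover} does not involve $b$, which gives the buffer formula of \cite{ari}. Averaging \eqref{eq:recover} under the stationary law of the chain eliminates $v$. What remains is their scalar equation for $\beta$, written between deliveries instead of ACKs.

For $W=1$ and variable length, \eqref{eq:idle} is the rule of \cite[Theorem~2]{ari}. In that case $v$ has only $N|\mathcal L|$ entries, whereas the relative value function in \cite{ari} also has an AoI coordinate.

\section{Learning and Communications Co-design: Unlimited Window}

\subsection{Co-design Problem Formulation}

We now take $W=\infty$ in \eqref{eq:problem}. A long queue is not automatically wasteful, because it can age a packet beyond what the buffer allows. To measure this effect, define the \emph{buffer deficit} $q$ as the least nonnegative integer with the following property: for every $l\in\mathcal L$ and every $b'>B-l$, there is $b\in\{0,\ldots,B-l\}$ such that
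\begin{equation}\label{eq:deficit}
\eps(b+s,l)\le\eps(b'+s,l)\qquad\text{for all }s\ge q+T_{\min}.
\end{equation}
If there is no such integer, $q=\infty$.

Suppose that each $\eps(\cdot,l)$ is non-decreasing from some age $\delta_l$ onward. Taking $b=B-l$ gives
\[
q\le\max_{l\in\mathcal L}\big(\delta_l-(B-l)-T_{\min}\big)^+ .
\]
So $q$ is finite for every buffer size. It is zero when the buffer is large enough, and also when the error is non-decreasing at all ages.

\subsection{Optimal Solution for $W=\infty$}

\begin{theorem}\label{th:window}
Let Assumptions~\ref{as:bounded} and~\ref{as:tail} hold.
\begin{enumerate}
\item[(a)] Suppose that $F_i\le F_{\max}$ and $q<\infty$, and put
\begin{equation}\label{eq:Wstar}
W^*=1+\left\lceil\frac{F_{\max}+q}{T_{\min}}\right\rceil .
\end{equation}
For every causal policy, some policy in $\Pi_{W^*}$ has no larger error in any slot of any sample path. Hence the policy of Theorem~\ref{th:main} with $W=W^*$ is optimal among all causal policies.
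\item[(b)] For all integers $T_{\min},F_{\max}\ge1$ and $q\ge0$, there is an instance with these parameters in which $\eopt{W^*}=0$ and $\eopt{W}>0$ for every $W<W^*$.
\item[(c)] Suppose that $q=0$ and $\eps\le\eps_{\max}<\infty$. The delays may be unbounded. With $\mu_F=\max_c\E[F_i\mid C_i=c]$, every finite $W$ satisfies
\begin{equation}\label{eq:price}
\eps_{\max}-\eopt{W}\ge\frac{WT_{\min}}{WT_{\min}+\mu_F}\big(\eps_{\max}-\eopt{\infty}\big).
\end{equation}
For $W=1$, the factor cannot be improved.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), hold each packet at the transmitter until the window opens. At least $q$ slots of work are still ahead of a held packet when it is released. No delivery time changes, and \eqref{eq:deficit} supplies a buffer position that is at least as good. For (b), use an error that vanishes only if the server is always busy and every packet queues for exactly $q$ slots. For (c), simulate an arbitrary policy and pause it for one ACK after every $W$ packets. See Appendix~\ref{app:window}.
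\end{proof}

For example, if $q=0$ and $F_{\max}\le T_{\min}$, a window of two is globally optimal, however long or correlated the forward delays are. The case $W=1$ of \eqref{eq:price} gives the exact worst-case price of stop-and-wait when $q=0$.

\section{Computational Complexity}

In this section the delays are bounded by $T_{\max}$ and $F_{\max}$, and all data are rational. Let $I$ be the input size, with $B$, $K$, $T_{\max}$, and $F_{\max}$ written in unary. We assume that $\eps(\delta,l)$ can be evaluated in time polynomial in $I$ and $\delta$. A finite table with a constant tail is one example.

\begin{theorem}\label{th:complexity}
In this setting, the following statements hold.
\begin{enumerate}
\item[(a)] For finite $W$, the value $\eopt{W}$ and an optimal policy can be computed exactly in time $I^{O(W)}$. If $q$ is finite and known, the unrestricted problem is therefore solved in time $I^{O(W^*)}$.
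\item[(b)] Computing $\eopt{\infty}$ is NP-hard. Unless ETH fails, it cannot be done in time $f(W^*)\,I^{o(W^*)}$ for any computable $f$. Both statements hold even when $\mathcal L=\{1\}$, $q=0$, the error takes values in $\{0,1,2\}$, the chain is ergodic, the feedback delay is deterministic, and $C_i$ determines the transmission delay.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), we write \eqref{eq:M}--\eqref{eq:bellman} slot by slot and solve the resulting finite system by linear programming. For (b), the submission times of $k$ consecutive packets encode $k$ vertices of a graph. The delivery time of the last packet is a maximum of these times plus random offsets. We choose the offsets so that this maximum tests whether the vertices form a clique. See Appendix~\ref{app:complexity}.
\end{proof}

Thus the threshold structure of \cite{ari} holds for every finite window, but no formula that can be evaluated in polynomial time gives the unrestricted optimum, unless $\mathrm P=\mathrm{NP}$.

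\section{Conclusion}

We extended index-based scheduling for remote inference from stop-and-wait to every finite window in a FCFS network with Markovian two-way delay, under Assumptions~\ref{as:bounded} and~\ref{as:tail}. With bounded feedback delay and a finite buffer deficit, the window \eqref{eq:Wstar} attains the optimum over all causal policies. For bounded delays, the order of the exponent in our running time is optimal under ETH. When both the window and the feedback delay are unbounded, we obtain only the approximation \eqref{eq:price}, and we leave the exact solution open.

\appendices

\section{Proof of Lemma~\ref{lem:state}}\label{app:state}

Fix the seed and an observation history up to slot $t$. This fixes $\kappa$, $m$, $C_\kappa$, $D_\kappa$, and all submissions so far. The history occurs if and only if two events occur:
\begin{enumerate}
\item[(a)] with these submissions, $Z_1,\ldots,Z_\kappa$ generate the observed ACKs up to slot $t$;
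\item[(b)] $A_j>t$ for $\kappa<j\le m$.
\end{enumerate}
Event (a) depends only on $Z_1,\ldots,Z_\kappa$ and determines $C_\kappa$ and $D_\kappa$. Given (a), the later $Z_j$ are therefore generated by the chain started at $C_\kappa$. By \eqref{eq:fcfs}, the outstanding packets are delivered as if they entered an empty server at the times $\max\{S_j,D_\kappa\}=t-e_j$. Conditioning also on (b) gives $\mathbb P_y$.

If no new ACK is kept in slot $t+1$, each $e_j$ increases by one. If the ACK of packet $\kappa'>\kappa$ is kept, the delay state becomes $C_{\kappa'}$, the packets up to $\kappa'$ are removed, and each remaining $e_j$ becomes $\min\{e_j+1,\,t+1-D_{\kappa'}\}$. The conditional law of the next state is thus determined by $y$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $L_i=F_i+\max_lT_i(l)$ and $\mu=\max_c\E[L_i\mid C_i=c]$. Call a waiting rule \emph{capped} if $\tau\le\sigma+2K$.

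If $\eps$ is bounded, let $\hat\eps=\sup\eps$. Otherwise the delays are bounded, say by $T_{\max}$ and $F_{\max}$. Under capped rules, all ages from $D_1$ onward are then at most $B+(W+1)T_{\max}+F_{\max}+2K$. In this case, choose $\hat\eps\ge K\bar\beta$ that bounds $\eps$ at these ages.

\textbf{Step 1: The per-packet process.}
Let $z_i\in\mathcal Z$ be the network state just after packet $i$ is submitted, and let $\mathcal H_i$ be the scheduler's information at that moment. Put
\[
\Lambda_i=\sum_{t=D_i}^{D_{i+1}-1}\big(\eps(\Delta(t),d(t))-\beta\big).
\]
Write $\tau=S_{i+1}-S_i$ and $Y_i=D_i-S_i$. The ages in this sum run from $b_i+Y_i$ to $b_i+\tau+Y_{i+1}-1$. Applying Lemma~\ref{lem:state} at both submissions gives
\begin{equation}\label{eq:stage}
\E[\Lambda_i\mid\mathcal H_i]=\E\big[\Psi(b_i+\tau,l_i,z_{i+1})-\beta\tau\,\big|\,\mathcal H_i\big]-\Psi(b_i,l_i,z_i).
\end{equation}

The state $z_i$ does not depend on the choice of $b_i$. We may therefore regard the action in state $z_i$ as a \emph{plan} consisting of $b_i$, a waiting rule $\tau$, and a choice of $l_{i+1}$ made at time $\tau$. By Lemma~\ref{lem:state}, the state $z$ and the plan $u$ determine the expected cost $r_\beta(z,u)$ in \eqref{eq:stage} and the law of the next state $z'$. Minimizing first over the length, then over $\tau$, and then over $b$ shows that \eqref{eq:bellman} is the equation
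\begin{equation}\label{eq:plans}
v(z)=\inf_u\big\{r_\beta(z,u)+\E_{z,u}[v(z')]\big\}.
\end{equation}

\textbf{Step 2: A bounded solution for capped plans.}
In this step all plans are capped. Then $D_{i+1}-D_i\le F_i+2K+T_{i+1}(l_{i+1})$. The conditioning event in $\mathbb P_{z_i}$ involves only packets before $i$, so this bound has conditional mean at most $2\mu+2K$. Hence $r_\beta$ is uniformly Lipschitz in $\beta$, and
\[
|r_\beta|\le\bar r:=\hat\eps\,(2\mu+2K)\qquad\text{for }\beta\in[0,\hat\eps].
\]
We need two facts about hitting times, measured in packets.

First, each $z^*\in\mathcal Z$ can be reached from every state in expected time at most some $n(z^*)<\infty$. Indeed, waiting for the last ACK and then using stop-and-wait reaches any prescribed state $c\oplus l$ in uniformly bounded expected time, because the chain is finite and irreducible. From one such state, a fixed finite strategy reaches $z^*$ with positive probability. Its plans can be taken capped, since idle waiting does not change the network state. Repeat the attempt until it succeeds.

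Second, there is a finite set $\mathcal G\subseteq\mathcal Z$ that \emph{every} policy reaches from every state in expected time at most some $n_0<\infty$. Choose $L$ such that $\mathbb P(L_i\le L\mid C_i=c)\ge1/2$ for all $c$, and let $\mathcal G$ consist of the states in which all $e_j\le L$. Suppose that the $W-1$ packets before packet $i$ all have $L_j\le L$. If packet $i$ is the only outstanding packet in $z_i$, then $z_i\in\mathcal G$. Otherwise the oldest outstanding packet is one of these $W-1$. It began service $e_{\kappa+1}$ slots ago and is still unacknowledged, so $e_{\kappa+1}<L$. All other $e_j$ are at most $e_{\kappa+1}$, and again $z_i\in\mathcal G$. Each successive block of $W-1$ new packets has the required property with conditional probability at least $2^{1-W}$. This proves the second fact.

Fix $z_0\in\mathcal Z$. For $\alpha\in(0,1)$, let $v_\alpha$ be the optimal cost when the costs $r_\beta$ are discounted by $\alpha$ per packet. It satisfies
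\[
v_\alpha(z)=\inf_u\big\{r_\beta(z,u)+\alpha\E_{z,u}[v_\alpha(z')]\big\},\qquad |v_\alpha|\le\frac{\bar r}{1-\alpha}.
\]
The value $v_\alpha(z_0)$ is continuous in $\beta$, nonnegative at $\beta=0$, and nonpositive at $\beta=\hat\eps$. Choose $\beta=\beta_\alpha\in[0,\hat\eps]$ so that $v_\alpha(z_0)=0$.

For a hitting time $\nu$, the costs before $\nu$ total at most $\bar r\nu$ in absolute value, and $(1-\alpha^\nu)|v_\alpha|\le\bar r\nu$. The two facts therefore give
\[
v_\alpha(z)\le v_\alpha(z^*)+2\bar r\,n(z^*),\qquad
v_\alpha(z)\ge\min_{\mathcal G}v_\alpha-2\bar r\,n_0 .
\]
The first inequality with $z^*=z_0$ bounds $v_\alpha$ from above. With $z=z_0$, it bounds $v_\alpha$ from below on $\mathcal G$. The second then bounds $v_\alpha$ from below everywhere. None of these bounds depends on $\alpha$.

Since $\mathcal Z$ is countable, there is a sequence $\alpha\uparrow1$ along which $\beta_\alpha\to\beta$ and $v_\alpha\to v$ pointwise, with $v$ bounded. Under any plan, $z'$ is one of the finitely many states $y_k\oplus l$ with $k\le\sigma$ and the window open at $k$. Hence
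\[
\sup_u\E_{z,u}\big|v_\alpha(z')-v(z')\big|\le\E_z\Big[\max_{k,l}\big|(v_\alpha-v)(y_k\oplus l)\big|\Big]\longrightarrow0
\]
by dominated convergence. So $(\beta,v)$ solves \eqref{eq:plans} with the infimum restricted to capped plans.

\textbf{Step 3: From packets to slots.}
Let $\beta$ be any number and $v$ any bounded function. Fix a horizon $n\ge1$. Consider a policy that, from slot $n$ onward, never waits more than $2K$ slots while idle. Suppose that its errors from $D_1$ onward are at most $\hat\eps$, and that
\begin{equation}\label{eq:drift}
\E[\Lambda_i+v(z_{i+1})\mid\mathcal H_i]\ge v(z_i)\qquad\text{for all }i.
\end{equation}
We claim that
\begin{equation}\label{eq:slots}
\E\sum_{t=0}^{n-1}\eps(\Delta(t),d(t))\ge\beta n-o(n),
\end{equation}
where the $o(n)$ term does not depend on the policy. If \eqref{eq:drift} is always an equality, the left side is $\beta n+o(n)$.

Let $\nu=\min\{i:S_i\ge n\}$. The window constraint gives $\nu\le n+W+1$, and the event $\{i<\nu\}$ belongs to $\mathcal H_i$. Summing \eqref{eq:drift} gives $\E\sum_{i<\nu}\Lambda_i\ge-2\sup|v|$. In the equality case, this expectation is also at most $2\sup|v|$.

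The sum covers the slots $D_1,\ldots,D_\nu-1$. The slots before $D_1$ contribute $O(1)$ in expectation. Packet $\nu-1$ was submitted before slot $n$, with at most $W-1$ undelivered packets ahead of it. Therefore
\[
0\le D_\nu-n\le2K+(W+1)\max_{j\le n+W+1}L_j .
\]
Each $L_j$ has a law that is a mixture of $N$ fixed integrable laws. The $L_j$ are thus uniformly integrable, and the maximum has expectation $o(n)$. The claim follows.

\textbf{Step 4: Removing the cap and identifying the policy.}
Let $(\beta,v)$, with $v$ bounded, solve \eqref{eq:plans} over some class of plans that contains all capped plans. Then \eqref{eq:drift} holds for the stop-and-wait policy of Assumption~\ref{as:tail}, and Step~3 gives $\beta\le\bar\beta$.

In an idle state $c$, condition \eqref{eq:tail} now implies, for $k\ge2K$,
\begin{equation}\label{eq:shorten}
\Psi(a+k,d,c\oplus l)-\beta k\ \ge\ \Psi(a+k-K,d,c\oplus l)-\beta(k-K).
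\end{equation}
No information arrives while the system is idle. Hence any idle wait can be shortened by multiples of $K$ until it is below $2K$, without raising the cost or changing the next state. The infimum over capped plans thus equals the infimum over all plans. So $(\beta,v)$ solves both the capped equation and \eqref{eq:bellman}. With Step~2, this proves existence.

Now take any solution of \eqref{eq:bellman} with $v$ bounded, any $\pi\in\Pi_W$, and any horizon $n$. Replace $\eps$ by $\tilde\eps=\min\{\eps,\hat\eps\}$. This leaves the capped equation unchanged. It also preserves \eqref{eq:tail}, because a block containing a truncated value has sum at least $K\bar\beta$. By \eqref{eq:shorten}, inequality \eqref{eq:drift} holds for $\tilde\eps$ under every plan.

Modify $\pi$ so that from slot $n$ onward it uses stop-and-wait with zero wait. The errors before slot $n$ do not change, and all waits satisfy $\tau\le\sigma+n$, so they are waiting rules. Step~3 gives \eqref{eq:slots} for $\tilde\eps$, and hence for $\eps$. Therefore $\eopt{W}\ge\beta$.

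It remains to show that the stated policy attains $\beta$. The value \eqref{eq:h} satisfies
\begin{equation}\label{eq:snell}
h(a,d,y)=\min\big\{M(a,d,y),\ \E_y[h(a+1,d,y_1)]-\beta\big\},
\end{equation}
where $M=+\infty$ if the window is full. Let $\tau^*$ be the first $k$ at which $h=M$ at $(a+k,d,y_k)$. By \eqref{eq:shorten}, $\tau^*<\sigma+2K$. By \eqref{eq:snell}, the process $h(a+k,d,y_k)-\beta k$ stopped at $\tau^*$ is a martingale. Its absolute value is at most a constant times the conditional expectation of $1+\sigma+L_{m+1}$, so it is uniformly integrable. Hence $\tau^*$ attains the infimum in \eqref{eq:h}.

By \eqref{eq:Gamma}, we have $h(a,d,y)=M(a,d,y)$ if and only if $\Gamma(a,d,y)\ge\beta$. Rule (i) is therefore $\tau^*$, and rules (i) and (ii) together give equality in \eqref{eq:drift}. Step~3 shows that the average error of this policy is $\beta$.

Finally, suppose that the system becomes idle at $(\delta,d,c)$. Put
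\[
f_l(k)=\Psi(\delta+k,d,c\oplus l)-\beta k+v(c\oplus l).
\]
The policy stops at the first minimizer of $\min_lf_l$. This is also the first minimizer of $f_l$ for the selected length $l$. Since
\[
f_l(k+1)-f_l(k)=\E\big[\eps(\delta+k+T_{i+1}(l),d)\mid C_i=c\big]-\beta,
\]
we have $\gamma(\delta+k,d,l,c)\ge\beta$ exactly when $f_l(k)\le f_l(k')$ for all $k'>k$. The first such $k$ is the first minimizer of $f_l$, which proves \eqref{eq:idle}. \hfill$\square$

\section{Proof of Theorem~\ref{th:window}}\label{app:window}

\textbf{Part (a).}
Given $\pi$, let $\pi'$ run $\pi$ on the ACKs it observes, but hold each packet until fewer than $W^*$ packets are outstanding. Thus $S_i'=S_i$ for $i\le W^*$, and otherwise
\[
S_i'=\max\{S_i,G_i\},\qquad G_i=\min_{j\ge i-W^*}A_j .
\]
Deliveries are at least $T_{\min}$ slots apart, so
\[
G_i\le D_{i-W^*}+F_{\max}\le D_{i-1}-(W^*-1)T_{\min}+F_{\max}\le D_{i-1}-q .
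\]
Hence $\max\{S_i',D_{i-1}\}=\max\{S_i,D_{i-1}\}$. By induction, both policies have the same deliveries and ACKs, and the simulated $\pi$ acts exactly as $\pi$ does.

If $S_i'=S_i$, keep the position $b_i$. Otherwise $D_i-S_i'\ge q+T_{\min}$, and the samples chosen by $\pi$ now have position $b'=b_i+S_i'-S_i$. Use $b'$ if $b'\le B-l_i$, and use the position supplied by \eqref{eq:deficit} if not. In each case the error of packet $i$ is no larger in any slot $t\ge D_i$.

\textbf{Part (b).}
Take $B=1$ and constant delays $T=T_{\min}$ and $F=F_{\max}$. Let $\eps(\delta,1)=0$ for $q+T\le\delta<q+2T$, and let it be $1$ otherwise. Both standing assumptions hold. The error is non-decreasing from age $q+T$, and if $q\ge1$ it drops at that age. So the deficit is exactly $q$.

The schedule $S_i=\max\{0,(i-1)T-q\}$ has $D_i=iT$ and eventually has zero error. By part (a), $\eopt{W^*}=0$.

Let $W<W^*$, so that $(W-1)T<F+q$. Suppose that $(W+2)T$ consecutive slots have zero error. A packet has zero error for at most $T$ slots, and deliveries are at least $T$ slots apart. These slots therefore contain deliveries $D_i,\ldots,D_{i+W}$ with $D_{i+W}=D_i+WT$. The window forces $S_{i+W}\ge D_i+F$. Packet $i+W$ then arrives with age at most $WT-F<q+T$ and has error $1$, a contradiction. Hence $\eopt{W}\ge1/((W+2)T)$.

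\textbf{Part (c).}
Simulate an arbitrary causal policy $\pi$ on a virtual clock, with virtual times $S_i$ and $D_i$. For $j\ge0$, block $j$ consists of packets $jW+1,\ldots,(j+1)W$. Put $O_j=\sum_{r=1}^jF_{rW}$. Submit packet $i$ of block $j$ in the real slot
\[
\max\{S_i,D_{jW}\}+O_j .
\]
Use its virtual length and the position $b_i+(D_{jW}-S_i)^+$, replaced as in \eqref{eq:deficit} if it lies outside the buffer.

By induction using \eqref{eq:fcfs}, this packet is delivered in real slot $D_i+O_j$. The ACK of packet $jW$ arrives in real slot $D_{jW}+O_j$, no later than the first submission of block $j$. So the window is at most $W$.

The real policy is causal. An ACK is discarded in the real system only if it is overtaken within its own block, and then it is also discarded in the virtual system. Hence in real slot $t+O_j$, with $t\ge D_{jW}$ and block $j$ not yet fully submitted, the scheduler can reconstruct the virtual observations up to slot $t$.

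If $\pi$ uses a packet of block $j$ in virtual slot $t$, map that slot to real slot $t+O_j$. Map the slots before $D_1$ to themselves. This map is injective and does not increase the error. It sends the first $n$ virtual slots into the first $n+O_J$ real slots, where $J=\lfloor n/(WT_{\min})\rfloor$. The strong law, applied separately in each delay state, gives $\limsup O_J/J\le\mu_F$ almost surely.

Put $\rho=\mu_F/(WT_{\min})$ and fix $\eta>0$. The gain $\eps_{\max}-\eps$ is bounded and nonnegative in every slot. The expected gain in the first $\lceil(1+\rho+\eta)n\rceil$ real slots is therefore at least the expected gain in the first $n$ virtual slots, minus $o(n)$. Take lower limits, let $\eta\downarrow0$, and optimize over $\pi$. This gives \eqref{eq:price}.

In the instance of part (b) with $q=0$, stop-and-wait deliveries are at least $T+F$ slots apart, and each packet has at most $T$ slots of zero error. Zero wait attains both bounds. So $\eopt{1}=F/(T+F)$ and $\eopt{\infty}=0$, and \eqref{eq:price} is an equality. \hfill$\square$

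\section{Proof of Theorem~\ref{th:complexity}}\label{app:complexity}

\subsection*{Part (a)}

Every $e_j$ is less than $T_{\max}+F_{\max}$, so there are $I^{O(W)}$ network states. Their transition probabilities and the laws of $Y$ are found by enumerating the states and delays of at most $W$ packets.

Put $a_{\max}=B+WT_{\max}+F_{\max}+2K$. The system always becomes idle with $a\le a_{\max}-2K$. Consider triples $x=(a,d,y)$ with $a\le a_{\max}$ and two kinds of action. Waiting is allowed if $a<a_{\max}$, and submitting $(l,b)$ is allowed if the window is open. With $z=y\oplus l$, these actions give the linear constraints
\begin{align}
h(a,d,y)&\le\E_y[h(a+1,d,y_1)]-\beta,\label{eq:lp1}\\
h(a,d,y)&\le\Psi(a,d,z)-\Psi(b,l,z)+h(b,l,z).\label{eq:lp2}
\end{align}
The difference of the two $\Psi$ terms does not involve $\beta$. Keep only the triples reachable from triples of the form $(b,l,c\oplus l)$. As in Step~2 of Appendix~\ref{app:main}, each of them can reach every other.

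The first linear program maximizes $\beta$ subject to \eqref{eq:lp1} and \eqref{eq:lp2}. It is feasible by \eqref{eq:bellman} and \eqref{eq:snell}. To see that it is bounded, fix one action at each triple and average the corresponding constraints under a stationary law of the resulting chain. The $h$ terms cancel. Waiting has positive weight, since at most $W$ submissions can occur in a row, so we obtain an upper bound on $\beta$.

An optimal dual solution gives positive weight to some constraint, say at $x_0$. By complementary slackness, that constraint is tight in every optimal primal solution. The second linear program fixes the optimal $\beta$, sets $h(x_0)=0$, and maximizes $\sum_xh(x)$ under the same constraints.

This program is also bounded. If some action leads from $x$ to $x'$ with probability $p>0$, its constraint gives
\[
\max h-h(x')\le\big(C+\max h-h(x)\big)/p
\]
for a constant $C$ that does not depend on $h$. Following a path from a maximizer of $h$ to $x_0$ bounds $\max h$.

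At an optimum, every $x\ne x_0$ has a tight constraint, since otherwise $h(x)$ could be raised. So $h(x)$ equals the least of its right-hand sides at every $x$. Define $v$ from this $h$ by the formula in \eqref{eq:bellman}. Backward induction on $a$ shows that $(\beta,v)$ solves \eqref{eq:plans} over the plans that submit by age $a_{\max}$. These include all capped plans. By Step~4 of Appendix~\ref{app:main}, $(\beta,v)$ solves \eqref{eq:bellman}. The optimal policy submits whenever a constraint \eqref{eq:lp2} is tight, using the corresponding $(l,b)$. Both programs have size $I^{O(W)}$.

\subsection*{Part (b)}

We reduce from the problem of deciding whether a graph on $\{1,\ldots,n\}$ has a clique of size $k$, where $2\le k\le n$. This problem is NP-hard. Unless ETH fails, it has no algorithm with running time $f(k)n^{o(k)}$ for any computable $f$ \cite{chen}.

\textbf{Step 1: A list of tests.}
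A \emph{test} is a vector $o\in\{0,\ldots,2n\}^k$. A vector $x\in\mathbb Z^k$ \emph{passes} it if
\begin{equation}\label{eq:pass}
-n<\max_j(x_j-o_j)\le0 .
\end{equation}
The $j$-th \emph{box test} has $o_j=n$ and all other entries $2n$. A vector passes all $k$ box tests if and only if it lies in the box $\{1,\ldots,n\}^k$.

Let $x$ lie in the box and let $u\in\{0,\ldots,n\}^k$. Then $x$ passes $u$ if and only if $x\le u$ coordinatewise. It passes $u+n\mathbf 1$ if and only if $x\not\le u$.

A \emph{conflict} is a tuple $(j,j',s,s')$ with $j<j'$ in which the vertices $s$ and $s'$ are equal or non-adjacent. Let $u(s,s')$ have entries $s$ and $s'$ in coordinates $j$ and $j'$, and $n$ elsewhere. To each conflict assign the four tests
\[
u(s-1,s'),\quad u(s,s'-1),\quad u(s,s')+n\mathbf 1,\quad u(s-1,s'-1)+n\mathbf 1 .
\]
By inclusion--exclusion, a vector in the box passes exactly one of them if $(x_j,x_{j'})=(s,s')$, and exactly two otherwise.

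Let $r$ be the number of conflicts. List all $4r$ conflict tests together with $2r+1$ copies of each box test. The list has length $J=k(2r+1)+4r$. Put $P=J-2r$. A vector that lists the vertices of a $k$-clique passes $P$ tests. Any other vector in the box passes at most $P-1$. A vector outside the box passes at most $J-(2r+1)=P-1$.

\textbf{Step 2: The instance.}
The delay chain runs in independent rounds. Each round draws a test $o$ uniformly from the list. Its first $k$ packets have transmission delays
\[
T_j=6n-o_j+o_{j+1}\quad(j<k),\qquad T_k=3n-o_k .
\]
They are followed by $Q$ or $Q+1$ \emph{filler} packets, each count having probability $1/2$, where $Q=(k+1)P$. Fillers have transmission delay $6n$.

The delay state records the test and the position $j$, or the number of fillers remaining. This chain has polynomially many states and is irreducible. It is aperiodic because rounds have two consecutive possible lengths. Choose $C_0$ so that packet $1$ starts a round.

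Set $F_i=15nk$, $\mathcal L=\{1\}$, $B=15n+1$, and
\[
\eps(\delta,1)=\begin{cases}0,&\delta=3n,\\ 2,&\delta=2n\text{ or }\delta\ge15n,\\ 1,&\text{otherwise.}\end{cases}
\]
Assumption~\ref{as:tail} holds with $K=15n$ and $\bar\beta=2$. Also $q=0$ and $T_{\min}=n$, so $W^*=15k+1$.

Number the packets of a round from $1$. Let $R_1$ be the time at which its first packet begins service, and let $R_j=S_j$ for $2\le j\le k$. Iterating \eqref{eq:fcfs} and using $T_j+\cdots+T_k=6n(k-j)+3n-o_j$ gives
\begin{equation}\label{eq:encode}
D_k-U_k=3n+\max_j(x_j-o_j),\qquad x_j=R_j+6n(k-j)-U_k .
\end{equation}
So packet $k$ arrives with age in $(2n,3n]$ if and only if $x$ passes $o$.

The \emph{score} of a slot is $1-\eps$. The score of a round is the total over the slots in which the receiver uses its packets.

\textbf{Step 3: If there is no clique.}
Consider any causal policy. Every packet of a round other than packet $k$ has delay at least $4n$, so it never earns a positive score. The score of a round is therefore at most $1$. It is positive only if both of the following hold:
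\begin{enumerate}
\item[(i)] packet $k$ arrives with age in $(2n,3n]$;
\item[(ii)] no packet of the round is used at an age of $15n$ or more.
\end{enumerate}
Condition (i) is needed because a packet that arrives younger meets the penalty at age $2n$ before the reward at age $3n$. Condition (ii) gives $S_k<D_k<D_1+15nk$, so no ACK of the round arrives by slot $S_k$.

Condition on the seed and on the delay states of all earlier rounds. Run the policy with the ACKs of those rounds only. If this run submits packet $k$ of the current round, it determines a vector $x$ through \eqref{eq:encode}, and this vector does not depend on $o$. Whenever the score is positive, the true run agrees with this run up to $S_k$, and $x$ passes $o$. By Step~1, the score is positive with probability at most $(P-1)/J$.

At most $t/(6nQ)+1$ rounds have their first delivery before slot $t$. The initial packet and an unfinished round contribute at most $1$ each. Hence
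\begin{equation}\label{eq:no}
\eopt{\infty}\ge1-\frac{P-1}{6nJQ}.
\end{equation}

\textbf{Step 4: If there is a clique.}
Let $x$ list its vertices. Give each round a reference time $t_0$, starting from $t_0=-x_1$. Submit packet $j\le k$ at $t_0+6n(j-1)+x_j$ and each filler $j>k$ at $t_0+6n(j-1)$. Use $b_k=x_k$ and position $0$ for all other packets. For the next round, increase $t_0$ by $6n$ times the number of packets in this round.

By \eqref{eq:fcfs}, we have $D_j\le t_0+6nj+3n$ for $j<k$ and $D_k\le t_0+6nk$. Each filler $j$ is then delivered at $t_0+6nj$, so every round starts with an empty server. The ACK of the first filler reveals the number of fillers. It arrives at
\[
t_0+6n(k+1)+15nk\le t_0+6n(k+Q),
\]
which is early enough for the policy to be causal.

Packet $j$ has $U_j\ge t_0+6n(j-1)$ and is replaced by slot $t_0+6n(j+1)+3n$. So no packet is used at age $15n$ or more. Packet $k$ is used for at least $6n$ slots, so if it meets the penalty at age $2n$, it also earns the reward at age $3n$. The vector in \eqref{eq:encode} is $x$. The round therefore scores $1$ if $x$ passes $o$, and $0$ otherwise. Consecutive reference times differ by at most $6n(k+Q+1)$, and so
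\begin{equation}\label{eq:yes}
\eopt{\infty}\le1-\frac{P}{6nJ(k+Q+1)}.
\end{equation}

Since $Q=(k+1)P$ and $P/(P+1)>(P-1)/P$, the bound in \eqref{eq:yes} is strictly below the bound in \eqref{eq:no}. The value $\eopt{\infty}$ thus decides whether the graph has a $k$-clique. The instance has size polynomial in $n$, and $W^*=15k+1$. Both claims follow. \hfill$\square$

\end{document}
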